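# The Exact Tail Condition for Strong Consistency of Relative Error Estimation

Claude

*Autonomous unpublished manuscript*

With independent, centered errors of bounded variance, least squares is strongly consistent for every fixed design whose smallest Gram eigenvalue diverges. We determine when the least product relative error estimator has the same property. Suppose that a multiplicative regression model has $p\ge2$ coefficients, not necessarily including an intercept, and i.i.d. errors with $E\epsilon=E\epsilon^{-1}<\infty$. Then the property holds if and only if
$$P\{\max(\epsilon,1/\epsilon)>z\}=O\{z^{-p-1}(\log z)^{(p-1)(p+2)/2}\}.$$
Each additional covariate therefore costs one more moment. Under this condition every contrast satisfies a Kolmogorov-type maximal inequality, uniformly over designs. When the condition fails, some design with diverging smallest eigenvalue makes the estimator almost surely unbounded. The results extend to a class of convex criteria of exponential growth. The class includes least absolute relative error when its score is centered and $\log\epsilon$ has a bounded density.

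## 1 Introduction

Positive responses are often described by the model
$$Y_i=\exp(X_i^\top\beta)\,\epsilon_i,\qquad i=1,2,\dots,\tag{1.1}$$
with $X_i,\beta\in\mathbb R^p$ and $\epsilon_i>0$. Chen et al. (2010) fitted it by least absolute relative error (LARE). Chen, Lin, Wang and Ying (2013) introduced the smooth least product relative error (LPRE) criterion
$$\sum_{i=1}^n\{Y_i\exp(-X_i^\top b)+Y_i^{-1}\exp(X_i^\top b)-2\}.\tag{1.2}$$
They proved consistency and asymptotic normality for i.i.d. covariates with an exponential moment. They also suggested that LPRE can do for relative errors what least squares does for absolute errors.

One of the main guarantees of least squares is that it asks almost nothing of the design. Let the $X_i$ be nonrandom and put $S_n=\sum_{i\le n}X_iX_i^\top$. Lai, Robbins and Wei (1979) proved strong consistency whenever $\lambda_{\min}(S_n)\to\infty$, for independent centered errors of bounded variance. The covariates may be unbounded, the leverages need not tend to zero, and two moments suffice in every dimension.

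Related results for nonlinear estimators restrict the design. Chen, Hu and Ying (1999) give a parallel statement for quasi-likelihood with bounded covariates. For convex M-estimators, Zhao (2002) and Wang and Hu (2015) require the largest leverage to decay at a prescribed rate, and their moment conditions do not involve $p$. Neither setting covers (1.2) with an arbitrary design, where the curvature can grow exponentially with the fitted values.

This paper finds the error distributions for which the Lai–Robbins–Wei theorem holds for LPRE. For $p\ge2$ and i.i.d. errors with a centered score, the necessary and sufficient condition is a tail bound of order $z^{-p-1}$ with an explicit logarithmic factor. The dimension enters because one outlier can be passed from coefficient to coefficient through a chain of observations. We are not aware of an earlier consistency threshold of this kind.

Section 2 states the results for LPRE. Section 3 proves them for general relative error criteria. Examples and remarks follow in Sections 4 and 5.

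## 2 Least product relative error

A *design* is any nonrandom sequence $X_1,X_2,\dots$ in $\mathbb R^p$. An intercept is allowed but not required. When $S_n$ is nonsingular, (1.2) has a unique minimizer $\hat\beta_n$. Put
$$\xi_i=\max(\epsilon_i,1/\epsilon_i),\qquad \kappa_l=(l-1)(l+2)/2 .$$
Thus $\kappa_1=0$ and $\kappa_{l+1}=\kappa_l+l+1$.

### 2.1 Strong consistency

Condition C1. The errors are independent and $E\epsilon_i=E\epsilon_i^{-1}<\infty$.

Condition C2. $\lambda_{\min}(S_n)\to\infty$.

Condition C3. For some $K<\infty$, $P(\xi_i>z)\le Kz^{-p-1}(\log z)^{\kappa_p}$ for all $i$ and all $z\ge2$.

Condition C1 is the identifying condition of Chen et al. (2013), and it permits heteroskedasticity. Without C2, no estimator is consistent even for i.i.d. log-normal errors. Condition C3 holds if $\sup_iE\xi_i^{p+1}<\infty$, and it implies bounded moments of every order below $p+1$.

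**Theorem 1.** *Let $p\ge2$ and assume C1 and C3. For $a\ne0$ put $v_n=a^\top S_n^{-1}a$. There is a constant $C=C(p,K)$ such that, for every design, every $m$ with $S_m$ nonsingular and every $z>0$,*
$$P\Big\{\sup_{n\ge m}|a^\top(\hat\beta_n-\beta)|>z\Big\}\le Cv_m/z^2.\tag{2.1}$$
*If $v_n\to0$, then $a^\top(\hat\beta_n-\beta)=o(v_n^{1/2}|\log v_n|^{1/2+d})$ almost surely for every $d>0$. In particular, $\hat\beta_n$ is strongly consistent under C2.*

*Proof.* Inequality (2.1) is a case of Theorem 3 below. Apply it at the first $m$ with $v_m\le2^{-k}$, taking $z=2^{-k/2}k^{(1+d)/2}$, and use the Borel–Cantelli lemma. ∎

The rate is the one that Lai, Robbins and Wei obtained for least squares.

### 2.2 Necessity of the tail condition

**Theorem 2.** *Let $p\ge2$ and let the errors be i.i.d. and satisfy C1. If C3 fails, there is a design satisfying C2 for which $\limsup_n\|\hat\beta_n-\beta\|=\infty$ almost surely. Hence LPRE is strongly consistent for all designs satisfying C2 if and only if C3 holds.*

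*Proof.* This follows from Theorem 1 and Theorem 4 below. ∎

*Remark 1.* Convergence in mean square needs only two moments. Assume C1 and $E(\epsilon_i-1/\epsilon_i)^2\le\sigma^2$, and put $t_i=X_i^\top(\hat\beta_n-\beta)$. Each summand of (1.2) has curvature at least 2, so $2\sum t_i^2\le\sum t_i(\epsilon_i-1/\epsilon_i)$. Projecting the errors onto the column space gives
$$E\|\hat\beta_n-\beta\|^2\le p\sigma^2/\{4\lambda_{\min}(S_n)\}.$$
The estimator in Theorem 2 can therefore converge in mean square while being almost surely unbounded.

## 3 General relative error criteria

The general criterion of Chen et al. (2013) applies a function $g$ to the two relative errors. It can be written as
$$\sum_{i=1}^n\rho(X_i^\top b-\log Y_i),\qquad \rho(s)=g(|1-e^s|,|1-e^{-s}|).\tag{3.1}$$
Let $\rho$ be convex with right derivative $\psi$, and let $\hat\beta_n$ be any minimizer. For a constant $\gamma>0$, write
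$$y_i=\log\epsilon_i,\qquad \xi_i=e^{\gamma|y_i|},\qquad \mu_i(t)=E\psi(t-y_i).$$
Condition C3 now refers to this $\xi_i$. We assume the following for some $c_0>0$.

Condition G1. $\psi(s+h)-\psi(s)\ge c_0e^{c_0h}$ for all $s$ and all $h\ge1$.

Condition G2. $c_0e^{\gamma|s|}\le1+|\psi(s)|\le e^{\gamma|s|}/c_0$ for all $s$.

Condition G3. The errors are independent, $E\xi_i<\infty$, and $c_0t^2\le t\mu_i(t)\le t^2/c_0$ for $|t|\le1$. If $\rho$ is not differentiable, the errors have continuous distributions.

Four criteria satisfying G2 are listed below.

| Criterion | $\rho(s)$ | $\gamma$ |
|---|---|---|
| Product (LPRE) | $2\cosh s-2$ | 1 |
| Sum (LARE) | $2\lvert\sinh s\rvert$ | 1 |
| Maximum | $e^{\lvert s\rvert}-1$ | 1 |
| Sum of squares | $(e^s-1)^2+(e^{-s}-1)^2$ | 2 |

Each is convex with $\rho''(s)\ge|\sinh s|$ for $s\neq0$, which gives G1. For LPRE, C1 gives $\mu_i(t)=2E(\epsilon_i)\sinh t$, so G3 holds in Theorems 1 and 2. For the other three, with independent errors, differentiating $\mu_i$ shows that G3 holds if $\mu_i(0)=0$, $\sup_iE\xi_i<\infty$ and the $y_i$ have uniformly bounded densities.

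**Theorem 3.** *Let $p\ge2$ and assume G1–G3 and C3. Then the conclusions of Theorem 1 hold for (3.1), with $C$ depending only on $p,K,c_0,\gamma$.*

**Theorem 4.** *Let $p\ge2$ and assume G1–G3 with i.i.d. errors. If C3 fails, there is a design satisfying C2 for which $\limsup_n\|\hat\beta_n-\beta\|=\infty$ almost surely.*

Sections 3.1–3.3 prove Theorem 3. There, $c$ and $C$ are positive constants depending only on $p,K,c_0,\gamma$, and
$$L(z)=\log(2+z),\qquad |b|_n=(b^\top S_nb)^{1/2},\qquad \|u\|_J^2=\sum_{i\in J}u_i^2.$$
Outer probability is used where needed.

### 3.1 A decomposition of the design

Split the indices $n\ge m$ according to $4^{-k-1}<v_n/v_m\le4^{-k}$. The bounds for the pieces form a geometric series. It therefore suffices to prove (2.1) with the supremum taken over a finite interval $I=[m,m']$ on which $v_{m'}\ge v_m/4$. Rescale $a$ so that $v_m=1$.

Like Lai, Robbins and Wei, we remove one direction at a time. Here the direction is chosen anew on each time interval, as one in which information grows slowly.

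We build a tree with levels $1,\dots,p$. A node $A$ of level $l$ carries an interval $I_A=[m_A,n_A]$, a vector $b_A$ and a subspace $V_A$ of dimension $p-l$. The root has interval $I$, vector $S_{m'}^{-1}a/v_{m'}$ and subspace $a^\perp$.

For $l<p$, cut $I_A$ into consecutive blocks. A block starting at $s$ ends just before the first $n\in I_A$ with $|b|_n\ge2|b|_s$ for all $b\in V_A$. If there is no such $n$, it ends at $n_A$. Each block is the interval of a child $B$. By construction we can choose $b_B\in V_A$ with $|b_B|_{m_B}=1$ and $|b_B|_{n_B}<2$. Let $V_B$ be the $S_{m_B}$-orthogonal complement of $b_B$ in $V_A$.

For every node put $r_A(i)=X_i^\top b_A\,1(i\le n_A)$, so that $\|r_A\|\le2$. For a child $B$ of $A$ and $z\ge1$, put
$$J_B(z)=\{i\le n_B:\ |b|_i>|b|_{m_B}/z\text{ for some }b\in V_A\}.$$
Call a node *$z$-long* if it has level $p$ or has at least $\log_2z$ children.

**Lemma 1.**

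*(i) Let $A_1,\dots,A_p$ be the path whose intervals contain $n\in I$. The $b_{A_k}$ form a basis. If $b=\sum_k\theta_kb_{A_k}$, then $\theta_1=a^\top b$ and $|\theta_k|\le3^p|b|_n$.*

*(ii) The norm of $r_B$ outside $J_B(z)$ is at most $1/z$.*

*(iii) Given $A$, an index $i$ lies in $J_B(z)$ for at most $2+\log_2z$ children $B$, and for at most $(2+\log_2z)^p$ descendants of any one level.*

*(iv) If $B$ is $z$-long, $i\le m_B$, and $B'$ is the $q$th sibling after $B$, then*
$$|r_{B'}(i)|\le2^{1-q}\{|r_B(i)|+6/z\}.$$

*Proof.* For any node $A$, any $b=\theta b_A+b'$ with $b'\in V_A$, and any $n\in I_A$,
$$|\theta|\le|b|_n,\qquad |b'|_n\le3|b|_n.\tag{3.2}$$
The first bound follows from orthogonality, or from $v_m=1$ at the root. The second follows from $|b_A|_n\le2$. Iterating gives (i).

The indices $i\le n_B$ outside $J_B(z)$ form an initial segment on which $|b_B|_i\le1/z$. This gives (ii).

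For (iii), consider the first child whose interval ends at or after $i$. If $B$ comes $q\ge1$ places later, then $|b|_{m_B}\ge2^{q-1}|b|_i$ on $V_A$. Thus $i\in J_B(z)$ requires $2^{q-1}<z$. The bound for descendants follows because the sets $J_B(z)$ decrease along paths.

For (iv), write $b_{B'}=\theta b_B+b'$ with $b'\in V_B$. Since $|b_{B'}|_{n_B}\le2^{1-q}$, (3.2) gives $|\theta|\le2^{1-q}$ and $|b'|_{n_B}\le3\cdot2^{1-q}$. Since $B$ is $z$-long,
$$|X_i^\top b'|\le|b'|_{m_B}\le(2/z)|b'|_{n_B}.\qquad∎$$

### 3.2 The estimating equation

Fix $n\in I$ and put $t_i=X_i^\top(\hat\beta_n-\beta)$ for $i\le n$. There are subgradients $\psi_i$ of $\rho$ at $t_i-y_i$ with $\sum_{i\le n}X_i\psi_i=0$. Let $\bar t$ denote $t$ truncated to $[-1,1]$. Write $\psi_i=f_i+\eta_i$, where
$$f_i=\mu_i(\bar t_i)+\{\psi_i-\psi(\bar t_i-y_i)\}1(|t_i|>1).$$
Both terms have the sign of $t_i$. Conditions G1–G3 give
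$$f_it_i\ge ct_i^2e^{c|t_i|},\qquad |f_i|\le C\xi_ie^{\gamma|t_i|},\qquad|\eta_i|\le C\xi_i,\tag{3.3}$$
$$|f_i|\le C|t_i|\ \text{ if }|t_i|\le1,\qquad |f_i|\le f_it_i\ \text{ if }|t_i|>1.\tag{3.4}$$

**Lemma 2.** *Fix $c_1>0$. Let $F\ge1$, and let $w_i\ge0$ be nonrandom with $\sum w_i^2\le32pF$. Consider the event that, for some $n\in I$, a vector $u=(X_i^\top b)_{i\le n}$ satisfies $|u_i|\le w_i$ for all $i\le n$ and $|\sum u_i\eta_i|\ge c_1F$. Its probability is at most*
$$C(c_1)F^{-p-1}L(F)^{\kappa_p}\Big\{1+\sum_i(w_i^2+w_i^{p+1})\Big\}.$$

*Proof.* Put $\tilde\eta_i(t)=\psi(\bar t-y_i)-\mu_i(\bar t)$. Then $\eta_i=\tilde\eta_i(t_i)$ unless $t_i-y_i$ is one of the countably many kinks of $\rho$. With continuous errors, the rows at which this happens are almost surely linearly independent. So there are at most $p$ exceptions.

Let $W_i(b,b')$ be the product of $\tilde\eta_i(X_i^\top b')$ and the truncation of $X_i^\top b$ to $[-w_i,w_i]$. Put
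$$Z=\max_{n\le m'}\sup_{b,b'}\Big|\sum_{i\le n}W_i(b,b')\Big|.$$
The event implies $Z+C\max_iw_i\xi_i\ge c_1F$.

We use two standard inequalities. First, for independent manageable processes with envelopes $\bar W_i$, the supremum of the centered sum has second moment at most $C\sum E\bar W_i^2$ (Pollard, 1990, Sections 4, 5 and 7). Coordinatewise monotone functions of $X_i^\top b$ have pseudodimension at most $p$, and the indicators $1(i\le n)$ have pseudodimension one. Their products are therefore manageable, with constants depending only on $p$. Since C3 bounds $E\xi_i^2$, we get $EZ^2\le CF$.

Second, the Hoffmann-Jørgensen inequality (van der Vaart and Wellner, 1996, Proposition A.1.5) gives
$$P(Z>4x)\le P(Z>x)^2+P(\max_i\sup|W_i|>x).$$
Iterate it $k$ times, where $2^k\ge p+1$, starting from $x=cF$. The probability of the event is then at most
$$CF^{-p-1}+C\sum_iP(w_i\xi_i>cF).$$
By C3, the $i$th term is at most $C(w_i/F)^{p+1}L(F/w_i)^{\kappa_p}$. Since $p+1>2$, this is at most $CF^{-p-1}L(F)^{\kappa_p}(w_i^2+w_i^{p+1})$. ∎

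Now expand $\hat\beta_n-\beta=\sum_k\theta_kb_{A_k}$ along the path of $n$. For a constant $\delta\in(0,1]$ chosen below, define on $[1,n]$
$$u^l=\sum_{k\le l}\theta_kr_{A_k},\qquad J_j=J_{A_j}(1+|\theta_j|/\delta)\cap[1,n],\qquad O_l=[1,n]\setminus\bigcup_{j>l}J_j,$$
$$F_l=\sum_{k\le l}\theta_k^2+\sum_{i\in O_l}f_it_i .$$
Set $u^0=0$. The quantity $F_l$ measures the estimation error in the first $l$ levels, and $\theta_1^2\le F_1\le\dots\le F_p$. Lemma 1(ii) gives
$$\|t-u^l\|_{O_l}\le p\delta.\tag{3.5}$$
For $F_j\ge1$ and $M\ge1$, (3.3) and (3.4) give
$$\max_{O_j}|t_i|\le CL(F_j),\qquad\|f\|_{O_j}\le CF_j,\qquad\sum_{i\in O_j,\,|f_i|\le M}f_i^2\le CMF_j.\tag{3.6}$$

Put $\tau=1/(10p+10)$. Let $F_*$ be a sufficiently large power of two, fixed after all other constants. At time $n$, call level $l$

- *isolated* if $\|u^l\|_{J_j}\le F_lF_j^{\,\tau-(j-l+1)/2}$ for every $j>l$;
- *quiet* if $|\sum_iu_i^l\eta_i|\le2^lc_1F_l$;
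- *regular* if it is isolated and quiet and $F_l\ge F_*$.

Level $p$ is always isolated. The next lemma shows that a large error at a regular level must be linked to the next level through a single observation.

**Lemma 3.** *The constants $\delta$ and $c_1$ can be chosen so that the following holds. If level $l$ is isolated and $F_l\ge F_*$, then*
$$\max_i|u_i^l|\le CF_l^\tau,\qquad\sum_i|u_i^l|^{2p}\le CF_l.\tag{3.7}$$
*If level $l$ is regular, then $l<p$ and some $i\in J_{l+1}\cap O_{l+1}$ satisfies one of*

*(a) $|u_i^l|\ge cF_l/F_{l+1}$ and $\xi_i\ge F_{l+1}^{1-4\tau}$;*

*(b) $|u_i^l|\ge cF_lL(F_{l+1})/F_{l+1}$ and $|t_i|\ge cL(F_{l+1})$.*

*Proof.* Write $u=u^l$. By isolation, the norm of $u$ outside $O_l$ is at most $pF_l^\tau$. Together with (3.3), (3.5) and $2p\tau<1$, this proves (3.7).

Lemma 1(i) gives
$$\sum_{k\le l}\theta_k^2\le C\|u\|^2\le C\sum_{O_l}f_it_i+CF_l^{2\tau}.$$
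Hence $\sum_{O_l}f_it_i\ge c_2F_l$, with $c_2$ independent of $\delta$. By (3.5) and (3.6), a small choice of $\delta$ gives $\sum_{O_l}u_if_i\ge c_2F_l/2$.

Take $c_1=2^{-p-2}c_2$. The estimating equation says that $\sum_iu_i(f_i+\eta_i)=0$. At a quiet level, therefore,
$$\sum_{j>l}\ \sum_{i\in J_j\cap O_j}|u_if_i|\ge c_2F_l/4,$$
because the sets $J_j\cap O_j$, $j>l$, partition the complement of $O_l$. In particular $l<p$.

By isolation and (3.6), each $j\ge l+2$ contributes at most $CF_lF_j^{\tau-1/2}$. For $j=l+1$, the indices with $|f_i|\le F_j^{1-3\tau}$ contribute at most $CF_lF_j^{-\tau/2}$. Both amounts are negligible for large $F_*$.

On the remaining indices we have $|t_i|>1$ by (3.4), and
$$\sum|u_i||f_i|\ge cF_l,\qquad\sum|t_i||f_i|\le F_{l+1}.$$
One of them thus satisfies $|u_i|\ge c|t_i|F_l/F_{l+1}$. If $\xi_i\ge F_{l+1}^{1-4\tau}$, we obtain (a). Otherwise (3.3) gives $e^{\gamma|t_i|}\ge cF_{l+1}^\tau$, and we obtain (b). ∎

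### 3.3 Proof of Theorem 3

The letters $F,F',T,T'$ denote powers of two, with $F'\ge F\ge F_*$ and $T,T'\ge1$. Write $x\sim F$ for $F\le x<2F$. Note that $F_j\sim F'$ implies $J_j\subset J_{A_j}(F')$.

**Step 1: bounds up to logarithms.** For a node $A$ of level $l$, let $\mathcal E(A,F)$ be the event that $F_l\sim F$ for some $n\in I_A$. For $l<p$, let $\mathcal X(A,F)$ be the event that, at some such $n$, level $l$ is not regular or alternative (a) holds. We prove by downward induction on $l$ that
$$P\{\mathcal E(A,F)\}\le CF^{-l}L(F)^C\quad(l\ge2),\tag{3.8}$$
$$P\{\mathcal X(A,F)\}\le CF^{-l-\tau}\quad(l<p).\tag{3.9}$$

Let $h(i)$ be the sum of $r_{A'}(i)^2$ over $A'=A$ and its ancestors. Then $\sum_ih(i)\le4p$, and $(u_i^l)^2\le2Fh(i)$ when $F_l\sim F$. By Lemma 1(iii), for $x>0$,
$$\#\Big\{\text{descendants }B\text{ of }A:\sum_{i\in J_B(F')}h(i)\ge x\Big\}\le CL(F')^p/x.\tag{3.10}$$

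Suppose $l=p$. By Lemma 3 the level is not quiet. Also $|u_i^p|=|t_i|\le CL(F)$. Lemma 2 with $w_i=\min[\{2Fh(i)\}^{1/2},CL(F)]$ gives (3.8).

Suppose $l<p$. The event $\mathcal X(A,F)$ can occur in three ways.

*The level is not isolated.* Then, for some $j>l$, the event $\mathcal E(B,F')$ occurs at a level-$j$ node counted in (3.10) with $x=cF(F')^{2\tau-(j-l+1)}$. By induction, the probability is at most
$$C\sum_{F'\ge F}F^{-1}(F')^{1-l-2\tau}L(F')^C\le CF^{-l-\tau}.$$

*The level is isolated but not quiet.* By (3.7), Lemma 2 applies with $w_i=\min[\{2Fh(i)\}^{1/2},CF^\tau]$. It gives the bound $CF^{-p+(p-1)\tau}L(F)^C\le CF^{-l-\tau}$.

*Alternative (a) holds with $F_{l+1}\sim F'$.* The index must satisfy $h(i)\ge cF/(F')^2$, so there are at most $C(F')^2/F$ candidates. By C3, each has probability at most $C(F')^{-p-1/2}$. Summing over $F'$ gives $CF^{1/2-p}\le CF^{-l-\tau}$.

This proves (3.9). On $\mathcal E(A,F)\setminus\mathcal X(A,F)$, alternative (b) holds. Then $\mathcal E(B,F')$ occurs for a child counted in (3.10) with $x=cF/(F')^2$. The probability is at most
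$$C\sum_{F'\ge F}F^{-1}(F')^{1-l}L(F')^C,$$
which proves (3.8) for $l\ge2$.

**Step 2: the exact logarithm.** Let $\mathcal E(A,F,T)$ be the event that, for some $n\in I_A$,
$$F_l\sim F,\qquad\max(|\theta_l|,1)\sim T,$$
and either $l=1$ or level $l-1$ is regular. This event is empty unless $T^2<2F$, so we consider only such $T$. We prove by downward induction that
$$P\{\mathcal E(A,F,T)\}\le C\frac{T}{\sqrt F}\,F^{-l}L(F)^{\kappa_l}\,1(A\text{ is }F\text{-long})+CF^{-l-\tau}.\tag{3.11}$$

When $l<p$, we may discard $\mathcal X(A,F)$ by (3.9). Then (3.7) applies to both terms of $\theta_lr_A=u^l-u^{l-1}$. Hence $\sum_{i\le n}|Tr_A(i)|^{2p}\le C_3F$ for a fixed constant $C_3$. If $|\theta_l|<1$, this bound follows directly from $\|r_A\|\le2$.

Let $n^*\le n_A$ be the largest integer satisfying that inequality. Define the nonrandom numbers $w_i=2T|r_A(i)|1(i\le n^*)$. Then $|\theta_lr_A(i)|\le w_i$ for $i\le n$. The Cauchy–Schwarz inequality gives
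$$\sum_i(w_i^2+w_i^{p+1})\le CT\sqrt F.\tag{3.12}$$

If $l=p$, level $p-1$ is quiet and level $p$ is not. Subtracting gives $|\sum_i\theta_pr_A(i)\eta_i|\ge c_1F$. Lemma 2 and (3.12) now prove (3.11).

Let $l<p$. Level $l$ is regular, and (b) holds at some index $i$. Thus $\mathcal E(B,F',T')$ occurs for $B=A_{l+1}$ and the appropriate $F',T'$. If $A$ is not $F$-long, it has fewer than $\log_2F$ children, and (3.8) bounds the probability by $CF^{-l-1}L(F)^C$. So suppose that $A$ is $F$-long.

For $l>1$, isolation of level $l-1$ gives $|u_i^{l-1}|\le F_lF_{l+1}^{\tau-3/2}\le|u_i^l|/2$. For $l=1$ this is trivial. Hence
$$|u_i^l|\le2w_i,\qquad F'/L(F')\ge cF/w_i.\tag{3.13}$$

Fix $i,F',T'$. Since $i\in J_B(F')$, at most $CL(F')$ children $B$ are possible. We claim that at most $C(1+w_i)$ of them are $F'$-long.

The claim is immediate if $w_i\ge c_3L(F')$, where $c_3$ is a small constant. Otherwise (b), (3.5), (3.6) and (3.13) give
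$$cL(F')\le|\theta_{l+1}r_B(i)|\le CL(F').$$
In particular $|\theta_{l+1}|\ge1$. So $|r_B(i)|$ lies between two fixed multiples of $L(F')/T'$, a number that is at least $c(F')^{-1/2}$.

At most one child with $r_B(i)\ne0$ has $m_B<i$. Among the other candidates, take the first one that is $F'$-long. By Lemma 1(iv), every later candidate is within a bounded number of places of it. This proves the claim.

Apply the induction hypothesis and sum over $B$ and $T'$. The factors $T'/\sqrt{F'}$ have a bounded sum. The remainder terms total at most $CL(F')^2(F')^{-l-1-\tau}$ and are absorbed. The probability in question is therefore at most
$$C\sum_i(1+w_i)\sum_{F':\,F'/L(F')\ge cF/w_i}(F')^{-l-1}L(F')^{\kappa_{l+1}}.$$
Since $\kappa_{l+1}=\kappa_l+l+1$, the inner summand equals $\{F'/L(F')\}^{-l-1}L(F')^{\kappa_l}$. It decreases geometrically, so the whole expression is at most
$$C\sum_i(1+w_i)(w_i/F)^{l+1}L(F/w_i)^{\kappa_l}\le CF^{-l-1}L(F)^{\kappa_l}\sum_i(w_i^2+w_i^{p+1}).$$
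For $l=1$ this uses $\kappa_1=0$. For $l\ge2$, a spare power of $w_i$ absorbs the logarithm when $w_i\le1$. Now (3.12) proves (3.11).

**Step 3: the root.** We have $\{a^\top(\hat\beta_n-\beta)\}^2=\theta_1^2\le F_1$. For $z^2\ge F_*$, (3.11) with $l=1$ gives
$$P\Big\{\max_{n\in I}|\theta_1|>z\Big\}\le C\sum_{F>z^2/2}\ \sum_{T^2<2F}(TF^{-3/2}+F^{-1-\tau})\le C/z^2.$$
For smaller $z$ the bound is trivial. This proves (2.1), and the other conclusions follow as in Theorem 1. ∎

### 3.4 Proof of Theorem 4

Write $b=\hat\beta_n-\beta$, and let $e_1,\dots,e_p$ be the coordinate vectors. Suppose we are given finitely many *old* rows of full rank and an integer $k\geq 1$. We append finitely many rows so that, with probability at least $1-1/k$, there is a new sample size at which every minimizer has $|b_1|>k$.

This suffices. Carry out the step for $k=1,2,\dots$, inserting the rows $e_1,\dots,e_p$ before each stage. Then C2 holds, and by Fatou's lemma the events occur infinitely often with probability one.

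**Case 1: $E\xi_1^2=\infty$.** Append $N^2$ rows $e_1/N$. Given $b_1$, the other coordinates minimize the old criterion. If $|b_1|\le k$, the old rows therefore contribute to the first estimating equation at most a finite random amount that does not depend on $N$.

The new rows contribute an amount between the two sums
$$N^{-1}\sum\psi\{\pm(k+1)/N-y_i\}.$$
By G3 their difference has bounded mean, and they also enclose $U_N=N^{-1}\sum\psi(-y_i)$. Hence $|b_1|\le k$ forces $|U_N|$ below a bound that is tight in $N$.

For i.i.d. $Z_i$, Esseen (1968) shows that $Z_1+\dots+Z_m$ falls in any given interval of length $h$ with probability at most
$$Ch\,[mE\min\{(Z_1-Z_2)^2,h^2\}]^{-1/2}.$$
By G2, $\psi(-y_1)$ has infinite variance, so $|U_N|\to\infty$ in probability. A large $N$ completes this case.

**Case 2: $E\xi_1^2<\infty$.** For a large integer $N$, put
$$\ell=\lceil2\gamma^{-1}\log N\rceil,\qquad N_1=N^2,\qquad N_j=N\ell^{j-1}\quad(2\le j\le p).$$
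Take a rooted tree of depth $p$ in which each vertex of depth $j-1$ has $N_j$ children. It has $N^{p+1}\ell^{p(p-1)/2}$ leaves.

List the nonroot vertices in depth-first order, with parents before children. For a large number $R$, give the $s$th vertex $o$ the scale $R_o=R^s$. A vertex $o$ of depth $j$ with parent $o'$ contributes the row
$$X_o=\begin{cases}e_1/N+\ell R_oe_2,&j=1,\\ R_{o'}e_j+\ell R_oe_{j+1},&1<j<p,\\ R_{o'}e_p,&j=p.\end{cases}$$

*The limiting design.* Stop at a leaf $o_p$ with ancestors $o_1,\dots,o_{p-1}$. Let $D_j$ be the set of earlier siblings of $o_j$. For each $j<p$, divide column $j+1$ by $R_{o_j}$. This does not affect $b_1$.

As $R\to\infty$, the rescaled design converges. In the limit, column $j+1$ equals $\ell$ at $o_j$, equals 1 at $o_{j+1}$ and on $D_{j+1}$, and vanishes elsewhere. The limiting design has full rank, and its estimating equations are
$$\psi_{o_1}+\sum_{D_1}\psi_i+N\sum_{\rm old}X_{i1}\psi_i=0,\tag{3.14}$$
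$$\ell\psi_{o_j}+\psi_{o_{j+1}}+\sum_{D_{j+1}}\psi_i=0\qquad(1\le j<p).\tag{3.15}$$

For fixed errors, the convex criteria converge to a coercive limit. Their minimizers thus stay bounded, and every cluster point minimizes the limit. It suffices to show that, with probability at least $1-1/(2k)$, all minimizers of the limiting criterion at some leaf have $|b_1|>k$. We can then fix a sufficiently large $R$.

*An outlying leaf.* For a large threshold $z$, let $o_p$ be the first leaf with $\xi_{o_p}>z$, and condition on its location. The earlier leaves are conditioned to have $\xi_i\le z$. The old and nonleaf errors keep their distribution.

By G3 and the Markov and Chebyshev inequalities, there is $M$, independent of large $N$ and $z$, such that the following all hold with conditional probability at least $1-1/(4k)$:

- $|\sum_{\rm old}X_{i1}\psi_i|\le M$ whenever $|b_1|\le k$;
- $|\sum_{D_1}\psi\{\pm(k+1)/N-y_i\}|\le MN$ for both signs;
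- $\sum_{D_j}\xi_i\le MN_j$ for $2\le j\le p$;
- $\xi_{o_j}\le M$ for $j<p$.

Suppose these bounds hold and some minimizer has $|b_1|\le k$. Then (3.14) gives $|\psi_{o_1}|\le M_1N$, with $M_1=2M$. Column 1 contributes at most $k/N\le1$ in absolute value to the fitted value at $o_1$.

Assume inductively that $|\psi_{o_j}|\le M_jN\ell^{j-1}$, and that column $j$ contributes at most 1 at $o_j$, where $j<p$. By G2,
$$\ell|b_{j+1}|\le\gamma^{-1}\{1+o(1)\}\log N.$$
So $|b_{j+1}|\le1$ for large $N$. Equation (3.15) then gives $|\psi_{o_{j+1}}|\le M_{j+1}N\ell^j$, with $M_{j+1}=M_j+CM$.

At the leaf, G2 yields $\xi_{o_p}\le M'N\ell^{p-1}$, where $M'$ does not depend on $N$ or $z$. Choose $N$ to be the largest integer with $M'N\ell^{p-1}\le z$. This contradicts $\xi_{o_p}>z$, so every minimizer has $|b_1|>k$.

It remains to ensure that an outlying leaf exists. Our $N$ is of order $z/(\log z)^{p-1}$, so the expected number of leaves with $\xi_i>z$ is of order
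$$z^{p+1}(\log z)^{-(p^2-1)+p(p-1)/2}P(\xi_1>z)=z^{p+1}(\log z)^{-\kappa_p}P(\xi_1>z).$$
Since C3 fails, this tends to infinity along a sequence of values of $z$. The leaves are independent, so along that sequence an outlying leaf exists with probability tending to one. ∎

*Remark 2.* For $p=1$ and i.i.d. errors, the exact condition under G1–G3 is $E\xi_1^2<\infty$. Necessity is Case 1. For sufficiency, (3.3) gives $|\theta_1|\le C|\sum_ir_{A_1}(i)\eta_i|$. The second-moment bound in the proof of Lemma 2 then gives (2.1).

*Remark 3.* Suppose every design must contain an intercept, and let $p\ge3$. Condition C3 remains sufficient. For i.i.d. errors, C3 with $p-1$ in place of $p$ is necessary. To see this, apply the construction to the other $p-1$ columns and insert many rows $(1,0,\dots,0)$ before each stage. As their number grows, G3 and the law of large numbers force the estimated intercept to its true value. Cluster points of the remaining estimates then minimize the criterion without intercept.

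## 4 Examples

The five error distributions simulated by Chen et al. (2013) satisfy C1, and $\epsilon$ and $1/\epsilon$ have moments of all orders. For these distributions, LPRE is strongly consistent under C2 alone in every dimension.

Now let $\log\epsilon$ have the double exponential density $(\alpha/2)e^{-\alpha|y|}$, with $\alpha>2$. Then $\epsilon$ and $1/\epsilon$ have the same law, all four scores of Section 3 are centered, and $P\{\max(\epsilon,1/\epsilon)>z\}=z^{-\alpha}$ for $z\geq1$. For $p\ge2$ we obtain the following comparison. The first row is the Lai–Robbins–Wei theorem.

| Estimator | Strongly consistent for all designs satisfying C2 |
|---|---|
| Least squares on $\log Y$ | always |
| LPRE, LARE, maximum relative error | if and only if $\alpha\ge p+1$ |
| Sum of squared relative errors | if and only if $\alpha\ge2p+2$ |

With $\alpha=3$, for example, LPRE has the property in dimension two and loses it in dimension three.

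## 5 Concluding remarks

The results give a precise form to the proposed analogy between LPRE and least squares. With a centered score, two moments give mean square consistency under the minimal design condition. Almost sure convergence for all such designs requires about $p+1$ moments. Smoothness plays no role in this threshold, since LPRE and LARE share it.

The designs in Theorem 4 have rapidly growing covariates and observations of high leverage, so the theorem describes the worst case. The dimension is fixed and the design is nonrandom throughout. For designs required to contain an intercept, Remark 3 leaves a gap of one dimension. We expect that the condition with $p-1$ is exact there, but have not proved it.
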